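# The Statistical Price of Curvature: An Exact Capacity Law for Statistical Fiber Bundles, with Application to Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistically Meaningful Geometry (SMG) splits a large model into a $d$-dimensional base and a fiber, and proposes that statistical capacity collapses to that of the base. We determine exactly how far this holds for estimating the base parameter. Let $k_s$ be the dimension spanned by the Lie brackets of length at most $s$ of the efficient scores. Consider the priors that make estimation as hard as in the whole model, up to order $n^\alpha$ observations. The least mutual information between the density and a sample of size $n$ under such a prior is
$$\tfrac12\sum_{s\ge1}(k_s-k_{s-1})(1-s\alpha)_+\,\log n+O(1).$$
The law holds in smooth parametric models of any dimension, and for smooth functionals of a kernel mean embedding on the whole Orlicz manifold. We also show that the hardest $k$-dimensional submodel falls short of the full problem by order $n^{1/s}$ observations, where $s$ is the first index with $k_s>k$. For $k=d$ the coefficient of $\sqrt n$ is an explicit norm of the Ehresmann curvature. Finally, curvature produces an exact Stein paradox for two parameters of simple linear regression.

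**Key Phrases:** Statistical Fiber Bundles; Ehresmann Curvature; Least Favourable Submodels; Deficiency; Growth Vector; Capacity Collapse; Stein's Paradox.

## 1. Introduction: How Much of the Fiber Is Statistically Meaningful?

### 1.1 What First-Order Theory Cannot See

Cheng, Niu, Tong and Yau [1] describe a large model as a bundle $\pi:\mathcal M\to\mathcal B$ over a $d$-dimensional base. The Fisher–Rao metric splits each tangent space into vertical directions (their SID) and horizontal directions (their SVD$\chi$). They propose that inference has the complexity of the base, however large the fiber is. Their Capacity Collapse Theorem assumes that the connection is flat.

Classical efficiency theory appears to give the same conclusion without flatness. The horizontal space is spanned by the efficient scores, and a $d$-dimensional submodel tangent to it has the same information bound as the whole model [2, 3].

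That argument sees only one tangent space. For $d\ge2$ the horizontal spaces need not fit together into any submodel. We ask what this costs, and how many directions of the fiber are needed to account for the difficulty of the problem.

### 1.2 The Capacity Law: A Snapshot

The answer is governed by the growth vector $d=k_1\le k_2\le\cdots$ of the horizontal distribution.

1. **Capacity (Theorem 2).** At a tolerance of $n^\alpha$ observations, a direction first reached by a bracket of length $s$ counts as $(1-s\alpha)_+$ dimensions. Directions reached by no bracket count as zero. Conversely, the capacities determine the whole growth vector.
2. **Least favourable submodels (Theorems 3 and 4).** The hardest $k$-dimensional submodel falls short by order $n^{1/s}$ observations, where $k_{s-1}\le k<k_s$. For $d=2$, knowing the nuisance parameter is asymptotically worth at least $\|\Omega_{12}\|\sqrt n$ observations, however that parameter is defined. Here $\Omega$ is the curvature, and the constant is attained.
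3. **A dimension-free collapse (Theorem 5).** The capacity exponent has a sharp upper bound that depends only on $d$ and $\alpha$.
4. **A finite-sample effect (Theorem 6).** An estimator of two regression parameters is admissible among estimators that ignore the fiber, but is strictly dominated by one that uses it.

The mechanism is as follows. A prior that is not almost invariant under horizontal flows can be exploited by shrinkage. A hard prior must therefore spread over horizontal distance $r=n^{-\alpha/2}$. Horizontal paths of length $r$ travel a distance $r^s$ along a bracket of length $s$, and the data resolve distances of order $n^{-1/2}$. That direction thus carries $\log_+(r^s\sqrt n)$ units of information.

### 1.3 Relation to Earlier Work

#### 1.3.1 Beyond Conventional Efficiency Theory

Least favourable submodels go back to Stein [2]. For scalar parameters, van der Laan and Gruber [4] construct curves that are least favourable at every point. Second-order semiparametric theory such as [5, 6] assumes an exact or approximate least favourable submodel. Theorems 3 and 4 give the best approximation possible.

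Measuring a risk difference in observations is due to Hodges and Lehmann [7]. Levit [8] and Bickel [9] related second-order minimax risk to principal eigenvalues, and we use that idea in Theorem 4. Terms of order $n^{-3/2}$ already occur in the binomial minimax risk. The new point is that curvature forces such a term on every $d$-dimensional submodel.

#### 1.3.2 Beyond Classical Information Geometry

Amari [10] and Cox and Reid [11] observed that orthogonal nuisance parameters require an integrability condition. Efron's curvature [12] is a different tensor, whose cost is a bounded number of observations. For a fixed smooth prior, the mutual information is $\frac12\dim\mathcal M\,\log n+O(1)$ [13]. We know of no earlier result that expresses a minimax or information quantity through the growth vector.

#### 1.3.3 Beyond Training Dynamics

Lie brackets of gradient fields govern implicit bias, conservation laws and order dependence in training [14, 15, 16]. Those results concern gradient algorithms, whereas ours concern all estimators.

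Our geometric tools are commutator flows [17] and privileged coordinates [18]. The capacity exponent is the one that appears when a sub-Riemannian ball is covered by Euclidean balls.

### 1.4 Plan of the Paper

Section 2 sets up the framework. Section 3 proves that hard priors are almost invariant, and Section 4 constructs hard priors. Section 5 combines the two. Section 6 gives applications. No theorem of [1] is used.

## 2. The Framework: Horizontal Flags, Deficiency and Capacity

### 2.1 The Total Manifold

Near a density $f_0$, the Pistone–Sempi manifold [19] has the chart $f=e^{u-K(u)}f_0$. Here $u$ is centered and lies in the Orlicz space $L^\Phi(f_0)$ with $\Phi=\cosh-1$. Tangent vectors are centered scores, with metric $\langle u,v\rangle_f=E_f[uv]$. A *submodel* is a finite-dimensional smooth submanifold.

**Assumption 1.** The map $\pi:\mathcal M\to\mathbb R^d$ is a smooth submersion near $f_0$, and one of the following holds.

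- **(P)** $\mathcal M$ is a submodel of any dimension.
- **(N)** $\mathcal M$ is the whole manifold and $\pi(f)=\Pi(m_f)$, where $m_f\in\mathcal A^*$ is the functional $u\mapsto E_fu$ and $\Pi$ is smooth near $m_{f_0}$. Here $\mathcal A$ is a separable Hilbert space of measurable functions that separates finite signed measures and satisfies $\|u\|_\infty\le C\|u\|_{\mathcal A}$ and $\|uv\|_{\mathcal A}\le C\|u\|_{\mathcal A}\|v\|_{\mathcal A}$.

Case (P) includes smooth networks with Gaussian output noise and bounded inputs, near weights where the map to densities has constant rank. Weights with the same density are identified, so a fiber consists of distinct densities with the same value of $\pi$. In case (N), $\mathcal A$ can be a Sobolev space on a cube, of order greater than half the dimension.

Let $\mathsf E$ be the coordinate space in case (P) and $\mathcal A^*$ in case (N). Near $f_0$, the manifold $\mathcal M$ is injectively immersed in the Hilbert space $\mathsf E$, and we identify densities with their images.

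### 2.2 The Connection and Its Growth Vector

Let $V_i$ be the Fisher gradient of $\pi_i$. Put
$$\Sigma_{ij}=\langle V_i,V_j\rangle,\qquad \Gamma=\Sigma^{-1/2},\qquad H_i=\sum_j\Gamma_{ij}V_j .$$
The $H_i$ form an orthonormal frame of the horizontal distribution, and $\langle H_i,v\rangle=(\Gamma\,d\pi\,v)_i$. We write $H_i(f)$ for the vector in $\mathsf E$ and $H_i(X)$ for the value of the score at an observation.

In case (N), let $u_i=d\Pi_i(m)\in\mathcal A$. The score $V_i$ is $u_i-m(u_i)$. Its image in $\mathsf E$ is $u\mapsto m(uu_i)-m(u)m(u_i)$, which is smooth in $m$. In both cases, therefore, the $H_i$ are smooth on $\mathcal M$ and extend smoothly to a ball in $\mathsf E$.

After multiplying by a cutoff, we regard $\pi$, $\Gamma^{-1}$ and the $H_i$ as defined on all of $\mathsf E$. They are unchanged near $f_0$, and bounded together with as many derivatives as an argument needs.

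**Definition 1.** Let $\mathcal L_s$ be the real span of the brackets $[H_{i_1},[\dots,H_{i_w}]]$ of length $w\le s$. The *growth vector* at $f_0$ is $k_s=\dim\mathcal L_s(f_0)$, with $k_0=0$. The *curvature* $\Omega_{ji}$ is the vertical part of $[H_j,H_i](f_0)$.

The growth vector does not depend on the frame, and $k_2=d$ exactly when $\Omega=0$. We assume neither that it is locally constant nor that the brackets span the tangent space.

An *adapted basis of depth $s$* is a list of brackets $Y_1,\dots,Y_k$, of lengths $w_j\le s$, such that $\{Y_j(f_0):w_j\le w\}$ is a basis of $\mathcal L_w(f_0)$ for each $w\le s$.

### 2.3 Deficiency and Capacity

We observe $X_1,\dots,X_n$ independently from $f$ and estimate $\pi(f)$ under the Fisher–Rao loss
$$L(f,a)=|\Gamma(f)(a-\pi(f))|^2 .$$
The information bound is then $d/n$ at every $f$. Let $R_n(A)$ be the minimax risk over $A\subset\mathcal M$, and let $B_n(\mu)$ be the Bayes risk of a compactly supported prior $\mu$.

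**Definition 2.** The *deficiencies* of a set and of a prior are
$$\Delta_n(A)=n^2\big(d/n-R_n(A)\big),\qquad \Delta_n(\mu)=n^2\big(d/n-B_n(\mu)\big).$$

When $\Delta=o(n)$, a deficiency $\Delta$ is worth about $\Delta/d$ extra observations. We will see that every small neighborhood $U$ of $f_0$ satisfies $-C\le\Delta_n(U)\le n^{o(1)}$. Replacing $d/n$ by the minimax risk over $U$ therefore changes none of the theorems below.

Let $I_n(\mu)=E\,D_{\rm KL}\big(\mu(\cdot\mid X_1,\dots,X_n)\,\|\,\mu\big)$ be the mutual information. It is the average, for the Bayes posterior, of the complexity term in PAC-Bayesian bounds.

**Definition 3.** For a neighborhood $U$ of $f_0$ and $0<\alpha<1$, define
$$\mathcal C_n(\alpha)=\inf\{I_n(\mu):\mu\text{ a prior on }U,\ \Delta_n(\mu)\le n^\alpha\},$$
$$\mathcal N_n(\alpha)=\min\{|A|:A\subset U,\ \Delta_n(A)\le n^\alpha\}.$$

The priors and sets here are arbitrary and may depend on $n$.

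For priors near $f_0$, the Bayes estimator $E[\Gamma^2\mid X]^{-1}E[\Gamma^2\pi\mid X]$ lies in a fixed ball. We use the minimax theorem for dominated models with a compact convex action space and continuous convex loss [20]. It says that $R_n(A)$ is the supremum of $B_n(\mu)$ over finitely supported priors on $A$. The supremum is attained when $A$ is finite.

## 3. Hard Priors Are Almost Invariant under Horizontal Transport

Constants are independent of $n$ and of the prior. The symbol $O_*(a)$ denotes a random variable whose $L^q$ norm is $O(a)$ for every finite $q$, uniformly for $f$ near $f_0$.

### 3.1 An Efficient Plug-In Estimator

**Lemma 1.** There are a neighborhood $U_0$ of $f_0$, estimators $\hat f\in\mathsf E$ and centered functions $\psi_f=O_*(1)$ such that, for $f\in U_0$,
$$\hat f=f+\frac1n\sum_l\psi_f(X_l)+O_*(n^{-1}),\qquad E_f[H_i(X)\psi_f(X)]=H_i(f).\tag{1}$$
The error $\eta=\Gamma(f)(\pi(\hat f)-\pi(f))$ satisfies
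$$\eta_i=\frac1n\sum_lH_i(X_l)+O_*(n^{-1}),\qquad E_f|\eta|^2=\frac dn+O(n^{-2}).\tag{2}$$

*Proof.* In case (N), let $\hat f$ be the empirical measure and let $\psi_f(x)=\delta_x-f$, which is bounded in $\mathsf E$.

In case (P), the map $\theta\mapsto\ell_\theta=\log(f_\theta/f_0)$ is smooth into $L^\Phi(f_0)$. Sobolev's inequality in $\theta$ gives a version that is smooth in $\theta$. It bounds each $\sup_\theta|\partial^a\ell_\theta|$, over a ball, by a finite sum of integrals $C\int|\partial^b\ell_\theta|\,d\theta$. These lie in $L^\Phi(f_0)$ by Minkowski's inequality. On a smaller ball $\sup_\theta f_\theta/f_0\in L^2(f_0)$, so all these envelopes are $O_*(1)$.

Put $\psi_\theta=I(\theta)^{-1}\partial\ell_\theta$, where $I$ is the Fisher matrix. The map $\theta\mapsto E_\theta\psi_{\theta_0}$ has derivative $\mathrm{Id}$ at $\theta_0$. Extend its local inverse to a smooth map into the ball, with bounded derivatives. Apply this map to the sample mean of $\psi_{\theta_0}$, and call the result $\tilde\theta$. Then $\tilde\theta-\theta$ is a centered sample mean plus $O_*(n^{-1})$. Set
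$$\hat f=\tilde\theta+\frac1n\sum_l\psi_{\tilde\theta}(X_l).$$
Since $E_\theta\partial\psi_\theta=-\mathrm{Id}$, Taylor's formula gives
$$\hat f-f=\frac1n\sum_l\psi_f(X_l)+Q+O_*(n^{-3/2}),$$
where $Q$ is a bounded quadratic form in centered sample means. In case (N) this holds with $Q=0$.

In both cases $E_f[v\psi_f]$ is the image of the score $v$ in $\mathsf E$, and $d\pi_i\,\psi_f$ is the score $V_i$. This gives (1). Another Taylor expansion gives
$$\eta_i=n^{-1}\sum_lH_i(X_l)+Q_i'+O_*(n^{-3/2}),$$
with $Q'_i$ of the same kind as $Q$. Centered sample means are $O_*(n^{-1/2})$ and their third moments are $O(n^{-2})$. This proves (2). ∎

### 3.2 A Horizontal Stein Identity

Let $\mathcal G(B)$ be the class of $g\in C^2(\mathsf E)$ with $|Dg|\le B\sqrt n$ and $|D^2g|\le Bn$. Such functions may vary on the scale of the sampling noise.

**Lemma 2.** Uniformly for $f\in U_0$ and $g\in\mathcal G(B)$,
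$$nE_f[g(\hat f)\eta_i]=E_f[(H_ig)(\hat f)]+O\big(B+|g(f)|\big).$$

*Proof.* By (1), $g(\hat f)=g(f)+O_*(B)$. By (2), replacing $n\eta_i$ by $\sum_lH_i(X_l)$ therefore costs $O(B+|g(f)|)$.

Let $\xi=n^{-1}\sum_l\psi_f(X_l)$. Replacing $\hat f$ by $f+\xi$ changes $g$ by $O_*(Bn^{-1/2})$, which costs $O(B)$.

Let $\xi'=\xi-\psi_f(X_1)/n$, which is independent of $X_1$. By symmetry, Taylor's formula at $f+\xi'$ and (1),
$$\sum_lE_f[H_i(X_l)g(f+\xi)]=nE_f[H_i(X_1)g(f+\xi)]=E_f[Dg(f+\xi')H_i(f)]+O(B).$$
Finally, $Dg(f+\xi')-Dg(\hat f)=O_*(B)$ and $Dg(\hat f)\big(H_i(f)-H_i(\hat f)\big)=O_*(B)$. ∎

### 3.3 The Invariance Theorem

**Theorem 1 (Almost Invariance).** Fix $B$ and $m$. Let $F$ be a composition of at most $m$ flows $e^{t_jH_{i_j}}$ with $|t_j|\le1$. For every prior $\mu$ on $U_0$ and every $g\in\mathcal G(B)$ with $|g|\le1$,
$$\big|E_\mu\,g(F(\hat f))-E_\mu\,g(\hat f)\big|\le C\sqrt{1+\Delta_n(\mu)_+}\ \sum_j|t_j|.$$

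*Proof.* Put $a=E_\mu(H_ig)(\hat f)$. For real $t$ consider the estimator
$$\delta=\pi(\hat f)+\frac tn\,g(\hat f)\,\Gamma^{-1}(\hat f)e_i,$$
where $e_i$ is the $i$-th unit vector. Its normalized error is $\eta+\frac tn g(\hat f)\big(e_i+O(|\hat f-f|)\big)$. Lemmas 1 and 2 give
$$n^2B_n(\mu)\le n^2E_\mu L(f,\delta)\le nd+2ta+C(1+t^2).$$
Taking $t=-a/C$ yields $\Delta_n(\mu)\ge a^2/C-C$. Thus
$$|E_\mu(H_ig)(\hat f)|\le C\sqrt{1+\Delta_n(\mu)_+}.\tag{3}$$

Composing $g$ with at most $m$ flows of time at most one keeps it in a fixed class $\mathcal G(B')$. Moreover $\frac d{dt}(g\circ e^{tH_i})=H_i(g\circ e^{tH_i})$. Integrate (3) in time and telescope over the factors of $F$. ∎

We apply Theorem 1 to commutator flows, using the following standard fact [17, 18]. For each bracket $Y$ of length $w$ there is a composition $F_Y^t$ of a fixed number of flows $e^{\pm tH_i}$ such that
$$F_Y^t(z)=z+t^wY(z)+t^{w+1}R(t,z),\tag{4}$$
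with $R$ smooth. It is obtained by iterating group commutators. The proof is a Taylor expansion and is the same in a Hilbert space.

## 4. Osculating Submodels and the Construction of Hard Priors

### 4.1 Submodels with High-Order Horizontal Contact

The next lemma adapts Bellaïche's construction [18]. We give the proof because the brackets need not span the tangent space.

**Lemma 3.** Let $s\ge2$ and let $Y_1,\dots,Y_k$ be an adapted basis of depth $s-1$. The map
$$\Psi(x)=e^{x_kY_k}\circ\cdots\circ e^{x_1Y_1}(f_0)$$
parametrizes a submodel $S$ of $\mathcal M$ near $f_0$. There are smooth fields $T_i=\sum_ja_{ij}(x)\partial_j$ on $S$ such that, for small $r$, on $\mathrm{Box}(r)=\{|x_j|\le r^{w_j}\}$,
$$|a_{ij}|\le Cr^{w_j-1},\qquad \|H_i-T_i\|\le Cr^{s-1}.$$

*Proof.* Let $G$ be a smooth Banach-valued function on $\mathcal M$ and let $1\le m\le s$. We claim that the following are equivalent.

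- (i) $H_{i_1}\cdots H_{i_l}G(f_0)=0$ for all words of length $0\le l<m$.
- (ii) $Y_1^{a_1}\cdots Y_k^{a_k}G(f_0)=0$ whenever $\sum_ja_jw_j<m$.

Expanding the brackets shows that (i) implies (ii).

Assume (ii). We show by induction on $l$ that $Z_1\cdots Z_lG(f_0)=0$ whenever $Z_q\in\mathcal L_{b_q}$ and $\sum_qb_q<m$. The case $l=0$ is part of (ii). Swapping adjacent factors changes the expression by a product of $l-1$ factors with the same total weight. By induction, the order of the factors is therefore irrelevant.

Write each $Z_q$ as a constant combination of the $Y_j$ with $w_j\le b_q$, plus a field in $\mathcal L_{b_q}$ that vanishes at $f_0$. Expand the product. A term containing a vanishing field is zero, as we see by moving that field to the left. The other terms vanish by (ii). This proves the claim.

The quantities in (ii) are the derivatives of $G\circ\Psi$ at $0$. So (ii) implies $G\circ\Psi=O(r^m)$ on $\mathrm{Box}(r)$.

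Choose coordinates $(x,y)$ on $\mathcal M$, with $y$ in a Banach space, in which $\Psi(x)=(x,0)$. Then $x_j$ satisfies (ii) with $m=w_j$, and $y$ satisfies it with $m=s$. Applying $H_i$ lowers $m$ by one in (i). Hence $H_ix_j=O(r^{w_j-1})$ and $H_iy=O(r^{s-1})$ on the box. Take $a_{ij}=H_ix_j$, and note that the Fisher norm is locally bounded by a multiple of the chart norm. ∎

### 4.2 A Horizontal van Trees Inequality

The following is a form of the multivariate van Trees inequality [21].

**Lemma 4.** Let $S$ be a submodel with coordinates $x$, and let $T_1,\dots,T_d$ be smooth fields tangent to $S$. Let $\mu=\varphi^2dx$ be a prior, with $\varphi$ smooth and supported in a fixed small ball. Then
$$\Delta_n(\mu)\le n\sum_i\int\|H_i-T_i\|^2\varphi^2\,dx+\sum_i\int\big(2|T_i\varphi|+C|\varphi|\big)^2dx.$$

*Proof.* Let $\delta$ be the Bayes estimator and let $\eta=\Gamma(\delta-\pi)$. Differentiating in $x$ gives
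$$T_i\eta_i=-\langle H_i,T_i\rangle+\sum_jc_{ij}(x)\eta_j,$$
with bounded $c_{ij}$. Integrate by parts against the joint density of $x$ and the data. This gives
$$\sum_iE\langle H_i,T_i\rangle=E[\eta\cdot\zeta],\qquad \zeta_i=\sum_lT_i(X_l)+\frac{2T_i\varphi}{\varphi}+b_i(x),$$
with bounded $b_i$. The scores are centered given $x$, so
$$E|\zeta|^2=n\sum_iE\|T_i\|^2+\sum_i\int(2T_i\varphi+b_i\varphi)^2dx.$$
Expand $E|\eta-\zeta/n|^2\ge0$ and use $2\langle H_i,T_i\rangle-\|T_i\|^2=1-\|H_i-T_i\|^2$. ∎

On the submodel of Lemma 3, take $\varphi$ proportional to $\prod_j\chi(x_j/r^{w_j})$ for a fixed bump function $\chi$. We obtain a prior $\mu_r$ on $\mathrm{Box}(r)$ with
$$\Delta_n(\mu_r)\le C\big(nr^{2s-2}+r^{-2}\big).\tag{5}$$
Taking $r=n^{-1/(2s)}$ with $s$ arbitrary, and using (2), proves the bounds $-C\le\Delta_n(U)\le n^{o(1)}$ announced in Section 2.3.

## 5. The Capacity Law and the Limits of Least Favourable Submodels

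### 5.1 The Main Theorem

**Theorem 2 (The Capacity Law).** Let $0<\alpha<1$ and put
$$D(\alpha)=\sum_{s\ge1}(k_s-k_{s-1})(1-s\alpha)_+ .$$
Under Assumption 1, for every sufficiently small neighborhood $U$ of $f_0$,
$$\mathcal C_n(\alpha)=\frac{D(\alpha)}2\log n+O(1),\qquad \mathcal N_n(\alpha)=n^{D(\alpha)/2+o(1)}.$$

*Proof.* Put $h=n^{-1/2}$ and $s=\lfloor1/\alpha\rfloor+1$. Fix an adapted basis $Y_1,\dots,Y_k$ of depth $s-1$. Then $\alpha w_j\le1$ for all $j$, and $D=D(\alpha)=\sum_j(1-\alpha w_j)$.

**Stage 1: Horizontal transport spreads points.** Choose a bounded linear map $P:\mathsf E\to\mathbb R^k$ with $PY_j(f_0)=e_j$. For $\tau\in[0,c]^k$, let $F_\tau$ be the composition of the maps $F_{Y_j}^{t_j}$ with $t_j=\tau_j^{1/w_j}$.

By (4), the map $\tau\mapsto PF_\tau(z)$ is $C^1$. If $c$ is small and $z$ lies in a small ball $O$ about $f_0$, its derivative is within $1/2$ of the identity. Hence
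$$|PF_\tau(z)-PF_{\tau'}(z)|\ge\tfrac12|\tau-\tau'|.\tag{6}$$
Take $U\subset U_0$ inside the concentric ball of half the radius. For $f\in U$ we then have $\hat f\in O$ with probability at least $1-C/n$.

**Stage 2: Every hard prior carries the stated information.** Let $\mu$ be a prior on $U$ with $\Delta_n(\mu)\le n^\alpha$. Partition $\mathbb R^k$ into cubes of side $h$. Let $Z$ be the cube containing $P\hat f$, and let $p$ be the law of $Z$.

For a finite set $J$ of cubes, mollification gives $g_0:\mathbb R^k\to[0,1]$ that equals $1$ on these cubes and vanishes at distance greater than $h$ from them. It can be chosen so that $g=g_0\circ P\in\mathcal G(B)$, with $B$ independent of $J$ and $n$.

Let $0<\epsilon\le1$ and $\rho=\epsilon n^{-\alpha/2}$. Draw $\tau$ uniformly from $\prod_j[0,\rho^{w_j}]$, independently of everything else. The total flow time of $F_\tau$ is at most $C\rho$. Theorem 1 gives
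$$p(J)\le E\,g(\hat f)\le E\,g(F_\tau(\hat f))+C\epsilon .$$
For $z\in O$, (6) shows that the set of $\tau$ with $g(F_\tau(z))\ne0$ has volume at most $C|J|h^k$. With $q=\sum_jw_j$, we have $h^k\rho^{-q}=\epsilon^{-q}n^{-D/2}$. Therefore
$$p(J)\le C|J|\,\epsilon^{-q}n^{-D/2}+C\epsilon+C/n .$$

For $y\ge0$, let $J$ consist of the cubes of probability greater than $e^yn^{-D/2}$. Then $|J|\le e^{-y}n^{D/2}$. Taking $\epsilon=e^{-y/(q+1)}$ gives
$$\Pr\Big(-\log p(Z)<\frac D2\log n-y\Big)\le Ce^{-y/(q+1)}+\frac Cn .$$
Integrating over $0\le y\le\frac D2\log n$ shows that the entropy of $Z$ is at least $\frac D2\log n-C$.

Given $f$, the lattice index of $Z$ has bounded variance by (1), and hence bounded entropy. By data processing,
$$I_n(\mu)\ge I(f;Z)\ge\frac D2\log n-C .$$

A finite set $A\subset U$ with $\Delta_n(A)\le n^\alpha$ carries such a prior, by the minimax theorem. Since $I_n(\mu)\le\log|A|$, both lower bounds follow.

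**Stage 3: A hard prior with no more information.** Take $\mu_r$ with $r=Kn^{-\alpha/2}$. Since $s\alpha>1$, we have $nr^{2s-2}=o(n^\alpha)$. For a large constant $K$, (5) gives $\Delta_n(\mu_r)\le n^\alpha/2$ for all large $n$.

Each side of $\mathrm{Box}(r)$ is at least $h$. The box is therefore covered by $M\le Cn^{D/2}$ cubes of side $h$. Within a cube, the divergence between two sample laws is at most $Cnh^2=C$.

The mutual information is at most the average divergence from any fixed law. As in [22], choose the uniform mixture over the centers of the cubes. This gives $I_n(\mu_r)\le\log M+C$, as required.

**Stage 4: A hard finite set.** Fix $\epsilon>0$ and an integer $m\ge2/\epsilon$. Cut the box into $O(n^{D/2+k\epsilon})$ cells of side at most $hn^{-\epsilon}$. By Carathéodory's theorem, we can replace $\mu_r$ on each cell by a bounded number of atoms with the same moments of order at most $m$. Call the resulting prior $\mu'$.

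For every nonzero multi-index $b$ we have $\sum_l\partial^b\ell_x(X_l)=O_*(n^{|b|/2})$. For $|b|=1$ this uses centering. It follows that the risk of any estimator with values in a fixed ball has $m$-th derivatives $O(n^{m/2})$ in $x$.

By Taylor's formula, the integrals of such a risk against $\mu_r$ and $\mu'$ differ by $O(n^{-\epsilon m})=O(n^{-2})$. Thus $\Delta_n(\mu')\le n^\alpha/2+C$. For large $n$, the support $A$ of $\mu'$ satisfies $\Delta_n(A)\le n^\alpha$ and $|A|\le Cn^{D/2+k\epsilon}$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

**Remark 1.** A $d$-dimensional model with no fiber has $D(\alpha)=d(1-\alpha)$. Capacity therefore always collapses to the base for $\alpha\ge1/2$. For any fixed $\alpha<1/2$, it collapses at every point if and only if the connection is flat. The slope of $D$ jumps by $s(k_s-k_{s-1})$ at $\alpha=1/s$, so the capacities determine the growth vector.

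### 5.2 The Hardest Submodel of a Given Dimension

**Theorem 3 (The Submodel Law).** Let $s\ge2$ and $k_{s-1}\le k<k_s$.

1. Every submodel of $\mathcal M$ through $f_0$ of dimension at most $k$ contains a neighborhood $S'$ of $f_0$ with $\Delta_n(S')\ge cn^{1/s}$ for some $c>0$ and all large $n$.
2. In some such submodel, every neighborhood $S'$ of $f_0$ has $\Delta_n(S')\le Cn^{1/s}$ for all large $n$.

*Proof.* Part 2 is (5) with $r=n^{-1/(2s)}$.

For part 1, let $S$ be the submodel. Since $k_s>k$, some bracket $Y$ of length $w\le s$ is not tangent to $S$ at $f_0$. Choose a smooth function $G$ on $\mathsf E$, with bounded first and second derivatives, that vanishes on $S$ near $f_0$ and has $YG(f_0)=2$.

Let $g=\chi(\sqrt n\,G/K)$, where $0\le\chi\le1$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Choose $S'$ small and $K$ large. For $f\in S'$ and large $n$, (1) shows that with probability at least $3/4$ we have $|G(\hat f)|\le K/\sqrt n$ and $\hat f$ is close to $f_0$.

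Put $t^w=3K/\sqrt n$. On that event, (4) gives $G(F_Y^t(\hat f))\ge2K/\sqrt n$. For every prior $\mu$ on $S'$ it follows that
$$E_\mu\,g(\hat f)\ge\tfrac34,\qquad E_\mu\,g(F_Y^t(\hat f))\le\tfrac14 .$$
Theorem 1 gives $1+\Delta_n(\mu)_+\ge ct^{-2}\ge c'n^{1/s}$. The minimax theorem completes the proof. ∎

If the connection is flat near $f_0$, Lemma 4 on a horizontal leaf, with $T_i=H_i$ and fixed $\varphi$, gives bounded deficiency.

### 5.3 The Exact Price of Curvature

For a $d\times d$ array $B=(B_{ji})$ of vertical vectors at $f_0$, put $(M_B)_{jl}=\sum_i\langle B_{ji},B_{li}\rangle$. Define
$$\|\Omega\|_*=\min\big\{2\operatorname{tr}M_B^{1/2}:\ B_{ji}-B_{ij}=\Omega_{ji}\big\}.$$
The minimum exists because projecting $B$ onto the span of the $\Omega_{ji}$ decreases $M_B$.

**Theorem 4 (The Price of Curvature).** For a $d$-dimensional submodel $S$ of $\mathcal M$ through $f_0$, let
$$\kappa(S)=\lim_{S'\downarrow f_0}\ \liminf_{n\to\infty}\frac{\Delta_n(S')}{\sqrt n},$$
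where $S'$ runs over neighborhoods of $f_0$ in $S$. The value is the same with $\limsup$, and
$$\min_S\kappa(S)=\|\Omega\|_* .$$
For $d=2$ this equals $2\|\Omega_{12}\|$.

*Proof.* If $S$ is not horizontal at $f_0$, the proof of Theorem 3 with $w=1$ gives $\kappa(S)=\infty$. Assume that it is horizontal there.

**Stage 1: The possible arrays.** Let $T_i$ be the orthogonal projection of $H_i$ onto $TS$. Put $N_i=H_i-T_i$ and $|N|^2=\sum_i\|N_i\|^2$. Choose coordinates $x$ on $S$, centered at $f_0$, with $T_j(0)=\partial_j$. Since $N_i(0)=0$, the vector $B_{ji}=\partial_jN_i(0)$ is well defined. Differentiating $\langle N_i,T_l\rangle=0$ shows that it is vertical.

At $f_0$ we have $[H_j,H_i]=[T_j,T_i]+B_{ji}-B_{ij}$, and $[T_j,T_i]$ is horizontal. Hence $B_{ji}-B_{ij}=\Omega_{ji}$.

Every such array occurs. Indeed, in a chart, adding $\frac12\sum x_jx_iA_{ji}$ to the parametrization of $S$, with $A$ symmetric and vertical, replaces $B$ by $B-A$. It remains to prove $\kappa(S)=2\operatorname{tr}M^{1/2}$, where $M=M_B$.

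**Stage 2: The upper bound.** We have $|N|^2=x^\top Mx+O(|x|^3)$. Lemma 4 with $\varphi(x)=n^{d/8}\varphi_0(n^{1/4}x)$ gives
$$\limsup_n\frac{\Delta_n(S')}{\sqrt n}\le\int\big(4|\nabla\varphi_0|^2+x^\top Mx\,\varphi_0^2\big)\,dx .$$
The infimum over normalized $\varphi_0\in C_c^\infty$ is the ground energy of the harmonic oscillator, which is $2\operatorname{tr}M^{1/2}$.

**Stage 3: The lower bound.** Regard $B$ as the linear map $x\mapsto(\sum_jx_jB_{ji})_i$, so that $B^*B=M$. Its polar decomposition gives a contraction $K=(K_{ji})$ with $K^*B=M^{1/2}$. Extend the $K_{ji}$ smoothly along $S$, and put $v_j=\sum_i\langle K_{ji},N_i\rangle$, cut off away from $0$. As $x\to0$,
$$|v|\le(1+o(1))|N|,\qquad \sum_jT_jv_j=\operatorname{tr}M^{1/2}+o(1).$$

Let $\hat x$ be the estimator of Lemma 1 for the model $S$, and keep the matrix $\Gamma$ of the full model. The proofs of Lemmas 1 and 2 apply with $T_i$ in place of $H_i$, and with $\sum_i\|T_i\|^2=d-|N|^2$ in place of $d$.

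For $0<c<1$ take $\delta=\pi(\hat x)-cn^{-1/2}\Gamma^{-1}(\hat x)v(\hat x)$. Lemma 2 with $g=\sqrt n\,v_j$ gives
$$n^2E_xL\le nd-n|N|^2+c^2n|v|^2-2c\sqrt n\sum_jT_jv_j+C\big(1+\sqrt n\,|v|\big).$$
On a small $S'$ we have $c^2|v|^2\le c|N|^2$. Also $-(1-c)n|N|^2+C\sqrt n\,|N|$ is bounded above. Hence
$$\Delta_n(S')\ge2c\sqrt n\,\inf_{S'}\sum_jT_jv_j-C .$$
Let $n\to\infty$, then $S'\downarrow f_0$, then $c\uparrow1$.

**Stage 4: The case $d=2$.** The array $B=\Omega/2$ has $\operatorname{tr}M^{1/2}=\|\Omega_{12}\|$. Conversely, suppose $\Omega_{12}\ne0$. The array with $K_{12}=-K_{21}=\Omega_{12}/\|\Omega_{12}\|$ and zero diagonal is a contraction. So every admissible array has $\operatorname{tr}M_B^{1/2}\ge\operatorname{tr}K^*B=\|\Omega_{12}\|$. ∎

Fixing the value of any smooth nuisance parameter complementary to $\pi$ selects a $d$-dimensional submodel. Thus $\|\Omega\|_*\sqrt n/d$ is, to leading order, the least number of observations that such knowledge can be worth.

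## 6. Applications to Generative, Non-Parametric and Regression Models

### 6.1 The Sharp Dimension-Free Collapse

Let $\lambda_d(s)$ be the dimension of the degree-$s$ part of the free Lie algebra on $d$ generators. For $d=2$ these numbers begin $2,1,2,3,6$.

**Theorem 5.** Under Assumption 1, whatever the dimension of $\mathcal M$,
$$D(\alpha)\le\sum_{s\ge1}\lambda_d(s)(1-s\alpha)_+ .$$
For every $d$ and $\alpha$, a linear Gaussian autoregressive model attains equality.

*Proof.* Brackets of length $s$ span a space of dimension at most $\lambda_d(s)$, which gives the inequality.

Choose a string $c_1\cdots c_{p-1}$ over $\{1,\dots,d\}$ that contains every word of length $\lfloor1/\alpha\rfloor$. Generate $X=\mathsf L\varepsilon$, where $\varepsilon\sim N(0,I_p)$ and $\mathsf L$ is an unknown unit lower triangular matrix. The entry $\mathsf L_{l+1,l}$ is the lag-one autoregressive coefficient at position $l+1$. Put
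$$\pi_i=\sum_{l:\,c_l=i}\mathsf L_{l+1,l},\qquad A_i=\sum_{l:\,c_l=i}E_{l+1,l},$$
where the $E_{l+1,l}$ are matrix units.

For strictly lower triangular $Z$, the tangent vector $\mathsf LZ$ has squared Fisher length $\operatorname{tr}ZZ^\top$, and $d\pi_i(\mathsf LZ)=\operatorname{tr}A_i^\top Z$. Hence $V_i=\mathsf LA_i$. Brackets of these left-invariant fields correspond to matrix commutators.

The product $A_{i_m}\cdots A_{i_1}$ is the sum of $E_{l+m,l}$ over the positions $l$ where the word $i_1\cdots i_m$ begins. For $m\le1/\alpha$ these products have disjoint nonempty supports, so they are linearly independent. The free Lie algebra embeds in the free associative algebra. Therefore $k_s-k_{s-1}=\lambda_d(s)$ for all $s\le1/\alpha$. ∎

### 6.2 Two Functionals That No Submodel Captures

**Example 1 (Mean and Gini Mean Difference).** On positive densities on $[0,1]$, let $\pi=(EX,\ E|X-X'|)$, where $X'$ is an independent copy of $X$. This is case (N) with $\mathcal A$ the Sobolev space of order one. Indeed, $E|X-X'|=2\int F(1-F)$, and the distribution function $F\in L^2$ is a bounded linear function of $m_f$.

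Modulo constants, $V_1=x$ and $V_2=2\int|x-y|f(y)\,dy$. The field $V_1$ is constant in the exponential chart, and its flow is $f_t\propto e^{tx}f_0$. Hence
$$(\operatorname{ad}V_1)^jV_2=2\int|x-y|\,p_j(y)f_0(y)\,dy,$$
where $p_j$ is a monic polynomial of degree $j$. The second derivatives in $x$ are $4p_jf_0$, which are linearly independent.

Thus $k_s\ge s+1$ at every density, and $D(\alpha)\to\infty$ as $\alpha\to0$. By Theorem 3, every submodel is locally easier than the full problem by a polynomially growing number of observations.

### 6.3 A Stein Paradox in Dimension Two

Observe $n$ independent pairs with $x_l\sim N(\nu,1)$ and $y_l\mid x_l\sim N(a+\beta x_l,1)$. Let $\pi=(\nu,\beta)$, so that the intercept $a$ runs along the fiber.

The Fisher metric is $d\nu^2+d\beta^2+(da+\nu\,d\beta)^2$. Hence $H_1=\partial_\nu$, $H_2=\partial_\beta-\nu\partial_a$ and $\|\Omega_{12}\|=1$. The loss is ordinary squared error, and $D(\alpha)=2(1-\alpha)+(1-2\alpha)_+$.

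Let $m=\bar x$, let $b$ be the least squares slope, and let $S_x=\sum_l(x_l-m)^2$. Define
$$\sigma=1+m^2+b^2,\qquad t=4\bar y-2mb,\qquad \rho=\sqrt{\sigma^2+t^2},$$
$$q=(m\sigma+bt,\ b\sigma-mt),\qquad u=-\frac{(m,b)}\rho-\frac q{\rho^2},\qquad c=\frac1{2(2+S_x/n)^2}.$$

**Theorem 6.** Let $n\ge6$. The estimator $(m,b)$ is admissible among estimators that are invariant under adding a constant to all the $y_l$. At every parameter value, it has strictly larger risk than
$$\Big(m+\frac{c\,u_1}n,\ \ b+\frac{c\,(\partial_{\bar y}u_1+S_xu_2)}{n^2}\Big).$$

Other examples of inadmissibility in low dimension caused by nuisance parameters are due to Berger [23] and Brown [24]. Ours is guided by Brown's link between admissibility and recurrence [25]. The total space here is the Heisenberg group, and $\rho$ is the function underlying the Jerison–Lee extremals [26].

*Proof.* **Domination.** Put $\mathsf X=\partial_m+b\,\partial_{\bar y}$, $\mathsf Y=\partial_b$ and $\mathsf Z=\partial_{\bar y}$. Given $S_x$, the variables $m-\nu$, $b-\beta$ and $\bar y-a-\beta m$ are independent centered Gaussians with variances $1/n$, $1/S_x$ and $1/n$. Conditional Gaussian integration by parts gives
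$$E[(b-\beta)g]=\frac{E[\mathsf Yg]}{S_x},\qquad E[(m-\nu)g]=\frac1nE\big[\mathsf Xg-(b-\beta)\mathsf Zg\big].$$
In the risk difference, the two terms containing $(b-\beta)\mathsf Zu_1$ cancel. So $n^2$ times the change in risk is
$$E\Big[2c\,(\mathsf Xu_1+\mathsf Yu_2)+c^2\big(u_1^2+n^{-2}(\mathsf Zu_1+S_xu_2)^2\big)\Big].\tag{7}$$

Direct calculation gives
$$(\mathsf X\rho,\mathsf Y\rho)=\frac{2q}\rho,\quad |q|^2=(\sigma-1)\rho^2,\quad (m,b)\cdot q=\sigma(\sigma-1),\quad \mathsf Xq_1+\mathsf Yq_2=6\sigma-4 .$$
Since $\rho\ge\sigma$, it follows that
$$\mathsf Xu_1+\mathsf Yu_2=-\frac{2(t^2+\sigma)}{\rho^3}-\frac{2\sigma}{\rho^2}\le-\frac2\rho .$$

Also $|u|\le2\rho^{-1/2}$. The identity $q_1/\rho^2=\operatorname{Re}\frac{m+ib}{\sigma+it}$ gives $|\mathsf Zu_1|\le8\rho^{-1/2}$. The quadratic term in (7) is therefore at most $4c^2(2+S_x/n)^2/\rho=2c/\rho$. Hence (7) is at most $-2E[c/\rho]<0$.

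**Invariant admissibility.** We use Blyth's method. For the data $(x_l,y_l-\bar y)_l$, the statistic $(m,b,S_x)$ is sufficient. It therefore suffices to consider $\delta=(m,b)+v(m,b,S_x)$ with bounded risk. Let $\gamma(\nu,\beta)$ be the risk of $(m,b)$ minus the risk of $\delta$.

For $\varphi\in C_c^\infty(\mathbb R^2)$, integration by parts in $(\nu,\beta)$ gives
$$\int\gamma\varphi^2=\int E\Big[-|v|^2\varphi^2+4\varphi\Big(\frac{v_1\partial_\nu\varphi}n+\frac{v_2\partial_\beta\varphi}{S_x}\Big)\Big]\le4\big(n^{-2}+ES_x^{-2}\big)\int|\nabla\varphi|^2 .$$
Here $ES_x^{-2}<\infty$ because $n\ge6$. In the plane, the right side can be made arbitrarily small with $\varphi=1$ on the unit disk.

If an invariant estimator dominated $(m,b)$, its average with $(m,b)$ would have $\gamma>0$ everywhere, by strict convexity. This is a contradiction. ∎

## 7. Conclusion and Future Research Directions

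For estimating the base parameter, the directions of the fiber that contribute to capacity are exactly those generated by horizontal brackets. A bracket of length $s$ begins to count when the tolerance falls below $n^{1/s}$ observations. Flatness gives the collapse proposed in [1]. Without flatness the capacity exponent is larger, but it remains bounded independently of the size of the model.

Theorems 1–5 are local and concern a fixed model as $n\to\infty$. They do not bound the generalization error of a particular training algorithm. Three questions remain open.

**Frontier 1: Growing models.** Our constants depend on the model. When the curvature grows like $\sqrt n$, Theorem 4 suggests an effect on the first-order risk.

**Frontier 2: Rough functionals.** For functionals such as $\int f^2$, the bracket terms compete with the error of estimating the density. The joint law is unknown.

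**Frontier 3: Singular points.** Where the rank of a network's parametrization drops, the growth vector should interact with the invariants of singular learning theory.
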